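# Clustering with inner product induced norm based dissimilarity measures: sharp limits on noise features and the optimal sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** A dissimilarity measure that learns one norm per cluster must estimate that norm along every noise feature as well. In this article, we determine how many features such measures can afford. We consider $n$ points in $d$ dimensions from a fixed number of Gaussian clusters with unknown means and covariances. Their separation $G$ is the rise in log generalized variance caused by merging clusters, and noise features do not change it. For the $\beta$th power of the squared inner product induced norm (IPIN), we find a transition at $\beta=2$. When $1\le\beta<2$, which includes the hard Gustafson–Kessel criterion, the optimal partition recovers the clusters up to the sharp threshold $d^2=2\beta nG/(2-\beta)$. When $\beta\ge2$, the threshold moves to $d\asymp G\sqrt n$. The feature weights of the IPIN class change neither threshold. Finally, we prove that the sample complexity of clustering Gaussians with arbitrary, unequal covariances is of order $d+d^2/G^2$, and that a bias-corrected determinant criterion attains it.

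**Keywords** Inner product induced norm · Noise features · Determinant criterion · Gaussian mixtures · Phase transition · Sample complexity

## 1 Introduction

A partitional clustering method can only find the groups that its dissimilarity measure is able to see. Gustafson and Kessel (1978) therefore let every cluster learn its own norm, subject to a fixed determinant. Saha and Das (2017) observed that such a norm does not suppress noise features. They proposed a class of IPIN-based measures with two further ingredients: an outer function $h$ and learned feature weights.

Their analysis concerns the convergence of alternating optimization. It leaves open the question that motivates the class. Is the partition being sought the right one when noise features are present, and how many of them can be tolerated? Behind this lies a more basic question: how many points does any method need when each cluster has its own unknown covariance?

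We answer both questions for hard partitions of Gaussian data. The answers involve an affine invariant separation $G$. For two equally large clusters with a common covariance and Mahalanobis distance $\Delta$, it equals $\log(1+\Delta^2/4)$. The main contributions are as follows.

1. For $h(t)=t^\beta$ with $1\le\beta<2$, the optimum undergoes a sharp transition at $d^2=2\beta nG/(2-\beta)$, for any fixed number of clusters. Beyond it, some cluster shrinks to about $d$ points (Theorem 2).
2. For $\beta\ge2$, recovery holds up to $d\asymp G\sqrt n$ and fails beyond that order (Theorem 3). Thus the outer function matters, whereas the feature weights do not (Theorem 1).
3. Order $d+d^2/G^2$ points are sufficient, and in the worst case necessary, to cluster Gaussians with separation $G$ (Theorems 4 and 5).

The first two results assume $n\ge d^{7/4}$ and a mild balance of cluster volumes. The third needs neither assumption, and no result assumes bounded condition numbers. The main tool is an inequality for determinants of sums of Wishart matrices with different covariances (Lemma 3).

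Section 2 reviews earlier work, and Sect. 3 formulates the problem. Section 4 contains the recovery analysis, and Sect. 5 determines the sample complexity. Section 6 relates the results to existing methods, and Sect. 7 concludes.

## 2 Background

### 2.1 Determinant criteria

Clustering by determinants of scatter matrices goes back to Friedman and Rubin (1967) and Scott and Symons (1971). The criterion with one norm of fixed determinant per cluster appears in Maronna and Jacovkis (1974), and in fuzzy form in Gustafson and Kessel (1978). We call its hard version the GK criterion. Small, nearly flat, spurious clusters have been known since Day (1969) and are usually excluded by constraints (García-Escudero et al. 2020). Gallegos and Ritter (2013) proved the consistency of a related criterion in fixed dimension.

### 2.2 Gaussian mixtures in high dimension

Sharp recovery thresholds are known for two spherical components (Ndaoud 2022). For two components with a common unknown covariance, a nearly linear number of points suffices (Davis et al. 2021). For cluster-specific covariances, Chen and Zhang (2024) obtained optimal error rates in bounded dimension. Estimating the mixture density takes order $d^2$ points, up to logarithms (Ashtiani et al. 2020). Efficient clustering algorithms for general covariances use a polynomial number of points whose degree grows with the number of clusters (Bakshi et al. 2020, 2024).

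The closest precedent for our rate is the work of Kammoun and Couillet (2023). For covariances of bounded norm and $n\asymp d$, they show that suitable kernels detect squared Frobenius distances of order $\sqrt d$. We know of no earlier determination of the sample complexity for unrestricted covariances.

### 2.3 Notations

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The standard $r\times r$ Wishart law with $m$ degrees of freedom is $\mathcal W_r(m)$. For a positive definite $r\times r$ matrix $X$ and for $y>r$, put
$$\Psi(X)=\operatorname{tr}X-r-\log\det X\ \ge0,\qquad b_r(y)=-\sum_{l=1}^r\log(1-l/y).$$
The letter $K$ denotes a constant that may change from line to line. It depends only on the fixed parameters $c,\alpha,\beta$ introduced below, and on $\varepsilon$ where that parameter occurs.

We use standard tail bounds for Gaussian quadratic forms and sample covariances (Vershynin 2018), together with the following facts.

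- **(F1)** If $W\sim\mathcal W_r(m)$, then $\det W$ is a product of independent variables $\chi^2_m,\dots,\chi^2_{m-r+1}$ (Muirhead 1982).
- **(F2)** If $O$ is a uniform $m\times\nu$ matrix with orthonormal columns, $\nu<m$, and $F$ is $L$-Lipschitz, then $\mathbb E e^{F(O)-\mathbb EF(O)}\le e^{KL^2/m}$ (Meckes 2019, Chap. 5).
- **(F3)** Consider independent positive semidefinite $p\times p$ matrices of operator norm at most $L$, whose expectations have a sum of norm at most $\mu$. With probability at least $1-1/p$, their sum has norm at most $K(\mu+L\log p)$ (Tropp 2012).
- **(F4)** A Gaussian polynomial $f$ of degree two satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $f^2\ge\mathbb Ef^2/4$ with probability at least $1/144$.

## 3 Clustering with the IPIN-based weighted dissimilarity measures

### 3.1 The role of the feature weights

With equal volume parameters, the hard objective of Saha and Das (2017) is
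$$\sum_{j=1}^c\sum_{i\in C_j}h\big((x_i-z_j)^T\Gamma_jM_j\Gamma_j(x_i-z_j)\big),\qquad \Gamma_j=\operatorname{diag}\big(g(w_{j1}),\dots,g(w_{jd})\big).\tag{1}$$
Here $C_1,\dots,C_c$ partition $\{1,\dots,n\}$, each $M_j$ is positive definite with determinant $\rho$, and each $w_j$ lies in the probability simplex. We begin with an elementary reduction.

**Theorem 1** *Let $d\ge2$. Let $h$ be continuous and nondecreasing, and let $g\ge0$ be continuous and strictly increasing. Fix a partition and take the infimum of (1) over the other variables. If $g(0)=0$, this infimum is $nh(0)$. If $g(0)>0$, it equals the infimum of the unweighted objective with determinant $\rho\min_w\prod_lg(w_l)^2$.*

*Proof* For invertible $\Gamma_j$, the product $\Gamma_jM_j\Gamma_j$ ranges over all positive definite matrices of determinant $\rho\prod_lg(w_{jl})^2$. Scaling such a matrix down cannot increase (1). If $g(0)=0$, arbitrarily small multiples of the identity are available. □

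The weights therefore either make all partitions tie or merely rescale the norms. From now on $h(t)=t^\beta$ with a fixed $\beta\ge1$, so the scale is immaterial.

**Definition 1** A partition is *$\beta$-optimal* if it minimizes $\sum_j\operatorname{cost}(C_j)$, where
$$\operatorname{cost}(A)=\inf_{z,\ M\succ0,\ \det M=1}\ \sum_{i\in A}\big((x_i-z)^TM(x_i-z)\big)^\beta .$$

Let $\widehat\Sigma_A$ be the sample covariance of the points indexed by $A$, with divisor $|A|$. Jensen's inequality and the arithmetic–geometric mean inequality give
$$\operatorname{cost}(A)\ge|A|\,d^\beta(\det\widehat\Sigma_A)^{\beta/d}.\tag{2}$$
Equality holds for $\beta=1$, which is the GK criterion. A set of at most $d$ points lies in a hyperplane and has cost zero.

### 3.2 Problem formulation

Fix $c\ge2$ and $\alpha>0$. The true clusters $S_1,\dots,S_c$ have sizes $n_a\ge\alpha n$. For $i\in S_a$, we observe $x_i=\mu_a+\Sigma_a^{1/2}\xi_i$, where $\Sigma_a\succ0$ and the $\xi_i$ are independent standard Gaussian vectors. The *error* of a partition is the fraction of misplaced points under the best matching of labels.

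Let $R_a$ be the second moment matrix of $(1,x_i)$ for $i\in S_a$, so that $\det R_a=\det\Sigma_a$. For $\mathbf w\in\mathbb R_+^c$ with sum $|\mathbf w|$, put
$$J(\mathbf w)=|\mathbf w|\log\det\Big(\sum_a\frac{w_a}{|\mathbf w|}R_a\Big)-\sum_aw_a\log\det R_a,\qquad J(0)=0.\tag{3}$$
The first determinant is that of the covariance of the mixture with proportions $\mathbf w/|\mathbf w|$. The function $J$ is nonnegative, concave and homogeneous of degree one. Hence it is superadditive, and nondecreasing in each coordinate.

**Definition 2** For $I\subseteq\{1,\dots,c\}$, let $G_I=J\big((1_{a\in I}\,n_a/n)_a\big)$. The *separation* is
$$G=\min_{|I|\ge2}\frac{G_I}{|I|-1}.$$

A *noise feature* is an affine function of the existing features plus independent Gaussian noise, generated in the same way in every cluster. Appending one multiplies all determinants in (3) by the same number, so it leaves $G$ unchanged.

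For a set $A$, let $\mathbf m(A)=(|A\cap S_a|)_a$. Let $J_\varepsilon(A)$ be the value of $J$ after the entries of $\mathbf m(A)$ below $\varepsilon|A|$ are replaced by zero. A cluster is *large* if it has at least $\varepsilon n$ points, and *small* otherwise.

**Lemma 1** *Let $0<\delta<1$, $\eta=\min(\delta/c^2,\alpha/c)$ and $0<\varepsilon\le\eta$.*

*(a) A partition with error above $\delta$ has a large cluster with $J_\varepsilon\ge\eta nG$.*

*(b) If a partition has $q$ large clusters, their values of $J_\varepsilon$ sum to at least $(1-c\varepsilon/\alpha)ng_q$. Here $g_q$ is the minimum of $\sum_{I\in\mathcal P}G_I$ over partitions $\mathcal P$ of $\{1,\dots,c\}$ into at most $q$ blocks. Moreover, $g_q\ge(c-q)G$.*

*Proof* (a) Every $S_a$ shares at least $\eta n$ points with some cluster. If no cluster does so with two true clusters, this defines a matching with error at most $c^2\eta\le\delta$. Hence some cluster shares $\eta n$ points with both $S_a$ and $S_b$. By monotonicity, it has $J_\varepsilon\ge\eta nG_{\{a,b\}}$.

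(b) Discarding the small clusters and the small entries removes at most $c\varepsilon n$ points of each $S_a$. By monotonicity, we may assume that exactly $(1-c\varepsilon/\alpha)n_a$ remain. The sum of the values of $J$ is a concave function of the allocation to the $q$ clusters. It is therefore smallest when no true cluster is divided. The last claim follows from $G_I\ge(|I|-1)G$. □

## 4 Recovery analysis of clustering with IPIN-based dissimilarity measures

### 4.1 Negative moments of scatter determinants

**Lemma 2** *Let $W\sim\mathcal W_r(m)$, let $0<\nu<m-r$ be real, and put $\varphi=(1-\nu/m)^{-(m-\nu)/2}e^{-\nu/2}$. Then $\varphi^{-1}\le e^{\nu^2/(2m)}$ and*
$$\mathbb Ee^{\nu\Psi(W/m)/2}=\varphi^r\,\mathbb E\det(W/m)^{-\nu/2}\le e^{\nu b_r(m-\nu)/2}.$$

*Proof* The bound on $\varphi$ follows from $\log(1-t)\le-t$. Weighting a standard Gaussian by $e^{t\xi^2/2}$ multiplies its mass by $(1-t)^{-1/2}$ and its variance by $(1-t)^{-1}$. With $t=\nu/m$, this gives the equality.

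The digamma function satisfies $\psi(u)>\log(u-\frac12)$ for $u>\frac12$. Hence
$$\frac{d}{dy}\log\mathbb E(\chi_s^2)^{-y/2}=-\tfrac12\Big(\log2+\psi\big(\tfrac{s-y}2\big)\Big)\le-\tfrac12\log(s-y-1).$$
Also $\log\varphi=\frac12\int_0^\nu\log(1-y/m)\,dy$. By (F1), the logarithm of the expectation in the lemma is at most $\frac12\int_0^\nu b_r(m-y)\,dy$. □

The next lemma is the central estimate. Mixing different covariances never increases the normalized negative moment, and it lowers its logarithm by almost exactly the amount prescribed by $J$. The proof uses Gaussian integration to exchange the dimension and the order of the moment, a standard device in random matrix theory (see Forrester 2025).

**Lemma 3** *Let $R_1,\dots,R_c$ be positive definite $r\times r$ matrices, and let $\mathbf m$ be a vector of nonnegative integers with sum $m$. Let $T=\sum_aR_a^{1/2}W_aR_a^{1/2}$ with independent $W_a\sim\mathcal W_r(m_a)$, and let $W\sim\mathcal W_r(m)$. For an integer $1\le\nu<m-r$, put*
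$$N(\mathbf m)=\prod_a(\det R_a)^{\nu m_a/(2m)}\ \frac{\mathbb E\det T^{-\nu/2}}{\mathbb E\det W^{-\nu/2}}.$$
*Then $N(\mathbf m)\le1$. For $0<\varepsilon\le1/(4c^2)$, there is $K_0=K_0(c,\varepsilon)\ge4$ such that $m\ge K_0(r+\nu)$ implies*
$$\log N(\mathbf m)\le-\frac\nu{2m}(1-2c^2\varepsilon)J(\mathbf m^\varepsilon),$$
*where $\mathbf m^\varepsilon$ is $\mathbf m$ with its entries below $\varepsilon m$ replaced by zero.*

*Proof* **Step 1: convexity.** We have
$$\det T^{-\nu/2}=(2\pi)^{-r\nu/2}\int_{\mathbb R^{r\times\nu}}e^{-\operatorname{tr}(U^TTU)/2}\,dU.\tag{4}$$
Taking expectations gives $N(\mathbf m)=\int\prod_af_a^{m_a/m}$, where $f_a$ is the probability density proportional to $\det(I+U^TR_aU)^{-m/2}$. This formula extends $N$ to nonnegative real vectors with sum $m$. By Hölder's inequality, $N\le1$ and $\log N$ is convex.

Form $\mathbf m'$ from $\mathbf m^\varepsilon$ by adding the removed mass to the largest entry. Then $\mathbf m\ge(1-c^2\varepsilon)\mathbf m'$ coordinatewise. Convexity and $N\le1$ give $\log N(\mathbf m)\le(1-c^2\varepsilon)\log N(\mathbf m')$. Also $J(\mathbf m')\ge J(\mathbf m^\varepsilon)$. After discarding zero entries, it therefore suffices to prove
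$$\log N(\mathbf m)\le-(1-\varepsilon)\nu j/2,\qquad j=J(\mathbf m)/m,\tag{5}$$
when every $t_a=m_a/m$ is at least $\varepsilon$.

**Step 2: exchange of dimensions.** By a linear change of coordinates, assume $\sum_at_aR_a=I$. Then $j=\sum_at_a\Psi(R_a)$ and $R_a\preceq I/\varepsilon$. With $E_a=R_a-I$, it follows that
$$s:=\sum_a\|E_a\|^2\le K\min(j,r).$$

Let $Z$ be a standard Gaussian $m\times\nu$ matrix. Let $P_a$ project onto the $a$th block of $m_a$ coordinates, and put $V_a=Z^TP_aZ$ and $V=Z^TZ$. Then
$$\det(I+U^TR_aU)^{-m_a/2}=\mathbb Ee^{-\operatorname{tr}(V_aU^TR_aU)/2}.$$
Integrating over $U$ gives $\mathbb E\det T^{-\nu/2}=\mathbb E\det(\sum_aR_a\otimes V_a)^{-1/2}$.

Write $Z=OV^{1/2}$, where $O$ is a uniform orthonormal frame independent of $V$. Put $B_a=O^TP_aO$ and $Y_a=B_a-t_aI$. The factor $\mathbb E\det V^{-r/2}$ cancels in the ratio defining $N$, and we obtain
$$N=e^{-\nu j/2}\,\mathbb E\det X^{-1/2},\qquad X=\sum_aR_a\otimes B_a=I+\sum_aE_a\otimes Y_a.\tag{6}$$

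**Step 3: a pointwise bound.** Put $H=\sum_at_a\Psi(B_a/t_a)$. We claim that $\Psi(X)\le KsH$.

We have $\Psi(X)=\operatorname{tr}[(X-I)\chi(X)(X-I)]$, where
$$\chi(u)=\int_0^\infty\frac{dy}{(u+y)(1+y)^2}.$$
This function is operator decreasing, and $\chi(u)\le1+\log(1/u)$ on $(0,1]$. Let $Q=\sum_aB_a^{-1}\succeq I$. Since $B_a\succeq Q^{-1}$ and $\sum_aR_a\succeq I$, we have $X\succeq I\otimes Q^{-1}$. The Cauchy–Schwarz inequality now gives
$$\Psi(X)\le c\sum_a\|E_a\|^2\operatorname{tr}\big[Y_a^2(I+\log Q)\big].$$

Let $D_b$ be the positive part of $B_b^{-1}-(2/\varepsilon)I$. Then $Q\preceq(2c/\varepsilon)(I+\sum_bD_b)$. The logarithm is operator monotone, $\|Y_a\|_{op}\le1$, and $D\mapsto\log\det(I+D)$ is subadditive on positive semidefinite matrices. Therefore
$$\operatorname{tr}\big[Y_a^2(I+\log Q)\big]\le K\|Y_a\|^2+\sum_b\log\det(I+D_b).$$
For $0<u\le1$ and $\varepsilon\le t\le1$, both $(u-t)^2$ and $1_{u<\varepsilon/2}\log(1/u)$ are at most $K\Psi(u/t)$. Applying this to the eigenvalues of the $B_b$ bounds the right side by $KH$. The claim follows.

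**Step 4: integration.** Put $F=\operatorname{tr}(X-I)=\sum_a(\operatorname{tr}E_a)\|P_aO\|^2$. Since $-\log\det X=\Psi(X)-F$,
$$(\mathbb E\det X^{-1/2})^2\le\mathbb Ee^{-F}\ \mathbb Ee^{KsH}.$$
The function $F$ has mean zero and Lipschitz constant at most $2\sqrt{\nu rs}$. By (F2), the first factor is at most $e^{K\nu rs/m}$.

For the second factor, note that
$$mH=\sum_am_a\Psi(V_a/m_a)-m\Psi(V/m)\le\sum_am_a\Psi(V_a/m_a).$$
For large $K_0$, we have $m_a\ge4\nu$. Lemma 2, in dimension $\nu$ and with exponent $m_a/2$, then gives $\mathbb Ee^{m_a\Psi(V_a/m_a)/4}\le e^{\nu^2}$. Thus $\mathbb Ee^{mH/4}\le e^{c\nu^2}$. For large $K_0$ we also have $Ks\le m/4$, so Jensen's inequality bounds the second factor by $e^{Ks\nu^2/m}$.

Altogether, $\log\mathbb E\det X^{-1/2}\le K\nu j(r+\nu)/m\le\varepsilon\nu j/2$. With (6), this proves (5). □

### 4.2 Uniform bounds over all clusters

For $i\in S_a$, put $\ell_i=\log\det\Sigma_a+|\xi_i|^2-d$. For a set $A$ of size $m>d$, define
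$$\Lambda(A)=\sum_{i\in A}\ell_i-m\log\det\widehat\Sigma_A .$$
This is twice the log-likelihood gained on $A$ by its best-fitting Gaussian over the true model.

**Lemma 4** *Let $1\le L\le n$, and fix a family of at most $e^L$ sets. Each of the following statements holds for all members $A$ simultaneously with probability at least $1-e^{-L}$. Here $m=|A|$.*

*(a) If $\nu=\nu(m)$ is an integer with $1\le\nu<m-d-1$, then*
$$\Lambda(A)\le m\,b_{d+1}(m-\nu)+\nu+4mL/\nu.$$

*(b) If $\varepsilon\le1/(4c^2)$, $n\ge Kd$ and $m\ge\varepsilon n$, then*
$$\Lambda(A)\le m\,b_d(m)-(1-2c^2\varepsilon)J_\varepsilon(A)+K(n+d\sqrt L).$$

*Proof* Fix $A$, and put $t=\nu/m$ and $\mathbf m=\mathbf m(A)$. The Gaussian reweighting in Lemma 2 gives
$$\mathbb Ee^{t\Lambda(A)/2}=\varphi^d\prod_a(\det\Sigma_a)^{tm_a/2}\ \mathbb E\det(\widetilde T/m)^{-\nu/2}.$$
Here $\widetilde T=\sum_{i\in A}\tilde x_i\tilde x_i^T$ and $\tilde x_i=(1,\sqrt{1-t}\,\mu_a+\Sigma_a^{1/2}\xi_i)$.

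Let $R_a'$ be the second moment matrix of $\tilde x_i$. If $U^T\tilde x_i$ has mean $v$ and covariance $C$, then
$$\mathbb Ee^{-|U^T\tilde x_i|^2/2}=\frac{e^{-v^T(I+C)^{-1}v/2}}{\det(I+C)^{1/2}}\le\det(I+U^TR_a'U)^{-1/2}.$$
By (4), replacing each $\tilde x_i$ by a centered Gaussian vector of covariance $R_a'$ can only increase the negative moment. Lemma 2 with $r=d+1$ therefore yields
$$\frac2t\log\mathbb Ee^{t\Lambda(A)/2}\le m\,b_{d+1}(m-\nu)+\nu+\frac2t\log N'(\mathbf m),$$
where $N'$ refers to the matrices $R_a'$. By Markov's inequality, $\Lambda(A)$ exceeds the right side by $4L/t$ with probability at most $e^{-2L}$. Since $N'\le1$, a union bound proves (a).

For (b), take $\nu=\lceil m\min(1/(4K_0),\sqrt L/d)\rceil$. Lemma 3 applies when $n\ge Kd$. The between-cluster covariance has rank below $c$, so scaling the means by $\sqrt{1-t}$ lowers $J_\varepsilon(A)$ by at most $-cm\log(1-t)\le2c\nu$. Finally,
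$$m\,b_{d+1}(m-\nu)\le m\,b_d(m)+K(d+d^2\nu/m),$$
and both $d^2\nu/m$ and $mL/\nu$ are at most $K(n+d\sqrt L)$. □

### 4.3 The cost of a cluster

In the rest of Sect. 4, we assume
$$d\to\infty,\qquad n\ge d^{7/4},\qquad|\log\det\Sigma_a-\log\det\Sigma_b|\le\sqrt d\quad\text{for all }a,b.\tag{7}$$
The last condition reflects the equal volumes prescribed in (1). It holds automatically once enough noise features are appended to a fixed model. All assertions below hold with probability tending to one, uniformly over the models satisfying (7).

Rescale the data so that $\det\Sigma_1=1$. Then $\max_i|\ell_i|\le\sqrt n$. Define the *excess*
$$e(A)=\frac{\operatorname{cost}(A)}{\beta d^{\beta-1}}-\frac{|A|d}\beta-\sum_{i\in A}\ell_i .$$
A partition is $\beta$-optimal exactly when it minimizes $\sum_je(C_j)$. The gain available to a cluster of about $ud$ points is controlled by
$$\gamma(u)=\frac u\beta\Big(1-(1-1/u)_+^{\beta/2}\Big),\qquad\gamma(0)=0.$$
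This function is continuous and tends to $1/2$ at infinity. For $\beta<2$, it has a unique maximum $\gamma(1)=1/\beta$. For $\beta\ge2$, Bernoulli's inequality gives $\gamma\le1/2$. This is the origin of the critical exponent.

**Lemma 5** *(a) Let $t=\min(1/4,\sqrt n/d)$. Every nonempty set $A$, of size $m$, satisfies*
$$e(A)\ge-d^2\gamma(u_A)-K(n+d\sqrt n),\qquad u_A=\frac{m-\lceil tm\rceil}{d+1}.$$

*(b) In the setting of Lemma 4(b), with $L\to\infty$,*
$$e(A)\ge-d^2/2+(1-2c^2\varepsilon)J_\varepsilon(A)-K(n+d\sqrt L).$$

*Proof* By (2) and $e^y\ge1+y$, we have $e(A)\ge-\Lambda(A)$. For $m\ge\varepsilon n$, we have $m\,b_d(m)\le d^2/2+K(d+d^3/n)\le d^2/2+Kn$. This proves (b).

For (a), put $\varrho=(1-1/u_A)_+^{\beta(d+2)/(2d)}$. By convexity, $b_r(y)\le-\frac{r+1}2\log(1-r/y)$. If $u_A>1$, Lemma 4(a) with $L=n$ and $\nu=\lceil tm\rceil$ therefore gives
$$\Lambda(A)\le-(md/\beta)\log\varrho+K(n+d\sqrt n).$$
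Insert this into (2), factor out $\varrho$, and use $e^y\ge1+y$. We obtain
$$e(A)\ge-(1-\varrho)\Big(\frac{md}\beta+\sum_{i\in A}\ell_i\Big)-K(n+d\sqrt n).$$
If $u_A\le1$, this holds with $\varrho=0$ because costs are nonnegative.

Now $1-y^{1+2/d}\le(1+2/d)(1-y)$ on $[0,1]$, and $(1-t)m\le(d+1)u_A+1$. Hence
$$(1-\varrho)\frac{md}\beta\le\frac{(d+2)\big((d+1)\gamma(u_A)+1\big)}{1-t}\le d^2\gamma(u_A)+Kd\sqrt n.$$
The middle expression also shows that $(1-\varrho)m\le Kd$. The terms $\ell_i$ thus contribute at most $Kd\sqrt n$. □

The matching upper bounds come from explicit choices of the norms. They are proved in the Appendix.

**Lemma 6** *(a) Every true cluster satisfies $e(S_a)\le-d^2/2+Kn$.*

*(b) Let $n\le d^2$. Fix a set $A$ whose nonzero counts are at least $\alpha n/2$, and suppose that $J_A=J(\mathbf m(A))\le cnd^{1/4}$. Then $e(A)\le J_A-d^2/2+Kn$.*

*(c) Such a set has a data-dependent splitting into nonempty sets $A_+$ and $A_-$ with*
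$$e(A_+)+e(A_-)\le J_A-d^2-d\sqrt n/K+Kn.$$

### 4.4 The recovery thresholds

**Theorem 2** *Let $1\le\beta<2$, $\theta=1/\beta-1/2$ and $0<\delta<1$. There is $K_1=K_1(c,\alpha,\beta,\delta)$ such that, under (7), the following hold with probability tending to one.*

*(a) If $G\ge(1+\delta)\theta d^2/n+K_1$, every $\beta$-optimal partition has error at most $\delta$.*

*(b) If $G\le(1-\delta)\theta d^2/n-K_1$, every $\beta$-optimal partition has a cluster of size between $(1-\delta)d$ and $(1+\delta)d$. Its error is therefore at least $\alpha-o(1)$.*

*Proof* Take $\eta$ from Lemma 1. Put $\kappa=2c^2+c/\alpha$ and $\mathcal E=\sum_je(C_j)+cd^2/2$. We first choose $\varepsilon$ small and then $K_1$ large. Apply Lemma 5 to all subsets, with $L=n$. Every partition satisfies
$$\mathcal E\ge(1-2c^2\varepsilon)\sum_{\text{large}}J_\varepsilon(C_j)-d^2\sum_{\text{small}}\big(\gamma(u_{C_j})-\tfrac12\big)-Z,\qquad Z=K(n+d\sqrt n).\tag{8}$$
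By Lemma 6(a), the true partition has $\mathcal E\le Z$. Let $q$ denote the number of large clusters.

(a) For large $K_1$, we have $2Z\le\varepsilon nG$. If $q<c$, Lemma 1(b) and (8) give
$$\mathcal E\ge(c-q)nG\Big(1-\kappa\varepsilon-\frac1{1+\delta}\Big)-Z.$$
If $q=c$ and the error exceeds $\delta$, Lemma 1(a) gives $\mathcal E\ge\eta nG/2-Z$. For small $\varepsilon$, both bounds exceed $Z$.

(b) For large $K_1$, we have $n\le d^2$ and $2Z\le\varepsilon d^2$. Put
$$F=\min_{\mathcal P}\Big(n\sum_{I\in\mathcal P}G_I-(c-|\mathcal P|)\theta d^2\Big).$$
Merging a set $I$ that attains $G$ shows that $F\le-\delta\theta d^2$.

Take a minimizing $\mathcal P$. Its blocks satisfy $G_I\le cd^2/n\le cd^{1/4}$. Merge the true clusters according to $\mathcal P$, and remove $c-|\mathcal P|$ fixed groups of $d$ points to serve as the remaining clusters. Each group has cost zero, and hence excess at most $-d^2/\beta+d\sqrt n$. By Lemma 6(b), this partition has $\mathcal E\le F+Z$.

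A partition without small clusters has $\mathcal E\ge-Z$, so it is not optimal if $\varepsilon<\delta\theta$. For any partition, $ng_q-(c-q)\theta d^2\ge F$. Thus (8) and Lemma 1(b) give
$$\mathcal E\ge F-c\kappa\varepsilon d^2+d^2\sum_{\text{small}}\big(1/\beta-\gamma(u_{C_j})\big)-Z.$$
Every small cluster of an optimal partition therefore has $\gamma(u_{C_j})\ge1/\beta-(c\kappa+1)\varepsilon$. For small $\varepsilon$, this forces $|u_{C_j}-1|\le\delta/2$. Since $t=\sqrt n/d$ is small when $K_1$ is large, the claim follows. □

For large $G$, the GK criterion thus tolerates about $\sqrt{2nG}$ features in total, and no more.

**Theorem 3** *Let $\beta\ge2$ and $0<\delta<1$. There are $K_1=K_1(c,\alpha,\beta,\delta)$ and $\delta_0=\delta_0(c,\alpha,\beta)>0$ such that, under (7), the following hold with probability tending to one.*

*(a) If $G\ge K_1(1+d/\sqrt n)$, every $\beta$-optimal partition has error at most $\delta$.*

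*(b) If $G\le d/(K_1\sqrt n)-K_1$, every $\beta$-optimal partition has error above $\delta_0$.*

*Proof* (a) Inequality (8) remains valid, and now $\gamma\le1/2$. Take $\varepsilon=\min(\eta,1/(4c^2))$. A partition with error above $\delta$ has $\mathcal E\ge\eta nG/2-Z$, which exceeds $Z$ for large $K_1$.

(b) By monotonicity, some pair has $G_{\{a,b\}}\le cG$. Split $S_a\cup S_b$ by Lemma 6(c), and keep the other true clusters. For a constant $\kappa_0=\kappa_0(c,\alpha,\beta)>0$, this partition has
$$\mathcal E\le cnG-\kappa_0d\sqrt n+Kn.$$

Let $\delta_0\le\alpha/2$. In a partition with error at most $\delta_0$, each cluster has at least $\alpha n/2$ points and differs from a true cluster in at most $\delta_0n$ points. There are at most $e^{\omega n}$ such sets, where $\omega>0$ tends to zero with $\delta_0$. Apply Lemma 5(b) with $\varepsilon=\min(\alpha/2,1/(4c^2))$. All these partitions satisfy
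$$\mathcal E\ge-Kn-Kd\sqrt{\omega n},$$
with $K$ independent of $\delta_0$. Choose $\delta_0$ so that $K\sqrt\omega\le\kappa_0/2$. For large $K_1$, none of these partitions is optimal. □

## 5 The optimal sample complexity

We now drop all of (7). The *corrected determinant criterion* minimizes
$$\sum_{j=1}^c|C_j|\Big(\log\det\widehat\Sigma_{C_j}+b_d(|C_j|)\Big)\tag{9}$$
over the partitions whose clusters all have at least $\alpha n$ points. It is the criterion of Scott and Symons (1971) with the classical bias of the sample log-determinant removed; see Cai et al. (2015) for this bias.

**Theorem 4** *For every $c$, $\alpha$ and $0<\delta<1$, there is $K_1$ with the following property. For any dimension, means and covariances, if*
$$G\ge K_1\qquad\text{and}\qquad n\ge K_1\Big(d+\frac{d^2}{G^2}\Big),$$
*then, with probability at least $1-K_1/n$, every minimizer of (9) has error at most $\delta$.*

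*Proof* Minimizing (9) is the same as maximizing $\sum_j\big(\Lambda(C_j)-|C_j|b_d(|C_j|)\big)$. Take $\varepsilon=\min(\eta,1/(4c^2))$ and $L=n$. By Lemmas 1(a) and 4(b), every feasible partition with error above $\delta$ has value at most $-\eta nG/2+K(n+d\sqrt n)$. For large $K_1$, this is below $-d\sqrt n$.

Now consider a true cluster, of size $m\ge2d$. Regress each coordinate of its vectors $\xi_i$ on a constant and the preceding coordinates. This gives independent variables $U_l\sim\chi^2_l$ and $V_l\sim\chi^2_{m-l}$ with
$$\Lambda(S_a)=\sum_{l=1}^d\big(U_l+V_l-m-m\log(V_l/m)\big).$$
Taking the tangent at $V_l=m-l$, we obtain
$$\Lambda(S_a)-m\,b_d(m)\ge\sum_{l=1}^d\Big(U_l-l-\frac l{m-l}(V_l-m+l)\Big).$$
The right side has mean zero and variance at most $4d^2$. By Chebyshev's inequality, the true partition has value at least $-d\sqrt n$ with probability at least $1-4c/n$. □

Both terms in the sample size are necessary. The proof reveals all labels but one, a reduction also used by Ndaoud (2022). Let $\Phi$ be the standard normal distribution function.

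**Theorem 5** *Let $c=2$, $\alpha=1/3$, $n,d\to\infty$ and $G_0=G_0(n,d)\ge1$. For every clustering procedure, there is a model with $\det\Sigma_1=\det\Sigma_2$ and $G\ge G_0$ on which the expected error is at least*

*(a) $\frac13\Phi(-8G_0\sqrt n/d)-o(1)$, if $G_0\le\sqrt d$;*

*(b) $\frac13\Phi(-1)-o(1)$, if $n\le d/3$.*

*In particular, a worst-case expected error below $1/20$ requires $n>\max\big(d/3,\ d^2/(64G_0^2)\big)$.*

*Proof* Draw independent uniform labels $y_i\in\{\pm1\}$ and a $(d-p)\times p$ matrix $B$ with independent $N(0,\tau^2)$ entries. Let $x_i=(u_i,\ y_iBu_i+v_i)$, where the $u_i$ and $v_i$ are independent standard Gaussian vectors. Given $B$ and the labels, this is a model with $\det\Sigma_1=\det\Sigma_2=1$ and
$$G=\log\det\big(I+4n_1n_2n^{-2}BB^T\big).$$

Given an output $\hat y$, predict $y_i$ by $\hat y_i\operatorname{sign}\sum_{j\ne i}\hat y_jy_j$. If $|\sum_j\hat y_jy_j|\ge2$, the fraction of wrong predictions equals the clustering error. Otherwise, the clustering error is at least $1/3$. The expected clustering error is therefore at least one third of the Bayes error for predicting $y_i$ from all the points and the other labels.

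Let $U$ have rows $u_j^T$ for $j\ne i$. Given the other labeled points, the rows of $B$ are independent Gaussian vectors with covariance $C=(\tau^{-2}I+U^TU)^{-1}$. Let $\hat B$ be the posterior mean. The Bayes error is $\mathbb E\Phi(-\sqrt Y)$, where
$$Y=\frac{|\hat Bu_i|^2}{1+u_i^TCu_i}.$$
By convexity, it is at least $\Phi(-\sqrt{\mathbb EY})$.

For (a), take $p=\lceil d/2\rceil$ and $\tau^2=16G_0/d^2$. With probability tending to one, $\|B\|_{op}=o(1)$ and $G=(4+o(1))G_0$. Since $\tau^2I-C\preceq\tau^4U^TU$,
$$\mathbb EY\le\mathbb E\|\hat B\|^2\le(d-p)\tau^4np\le64nG_0^2/d^2.$$

For (b), take $p=d-1$ and $\tau=e^{G_0}$. The row $\hat B$ lies in the row space of $U$, so $\mathbb E|\hat Bu_i|^2\le\tau^2n$. The part of $u_i$ orthogonal to this space gives $u_i^TCu_i\ge\tau^2\chi^2_{d-n}$, with a chi-square variable independent of $\hat Bu_i$. Hence $\mathbb EY\le n/(d-n-2)\le1$.

In both cases, $G\ge G_0$ and $n_1,n_2\ge n/3$ with probability $1-o(1)$. Averaging over $B$ and the labels finishes the proof. □

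## 6 Relationship with the existing feature weighting schemes and clustering algorithms

### 6.1 Relation with Gustafson–Kessel like algorithms

Theorem 2 locates the point at which spurious flat clusters become globally optimal. In effect, the GK criterion pays a reward of $d^2/2$ for each genuine cluster it gives up. Squaring the dissimilarity removes this reward. The models in Theorem 5 have equal volumes, so every $\beta\ge2$ attains the optimal order of sample size in the range (7). Requiring clusters of at least $\alpha n$ points has the same effect for every $\beta\ge1$, since (8) then has no small clusters.

### 6.2 Relation with feature weighting

By Theorem 1, a freely learned norm absorbs diagonal weights. The gains reported by Saha and Das (2017) concern computed iterates with $g(0)=0$, and cannot be attributed to the global optimum. We do not use their convergence theorem. Its proof treats the positive definite matrices of fixed determinant as a compact set, although that set is unbounded for $d\ge2$.

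Theorems 2 and 3 apply even when a single feature carries all the information. Theorem 5 is a worst-case statement, and methods that exploit sparsity can tolerate more noise features on sparse models.

## 7 Conclusion

For Gaussian clusters, we have found how many features the power-type IPIN criteria can tolerate. The number is about $\sqrt{2\beta nG/(2-\beta)}$ for $1\le\beta<2$, and of order $G\sqrt n$ for $\beta\ge2$. The same analysis shows that the sample complexity of clustering with unrestricted covariances is of order $d+d^2/G^2$.

These results concern global optima of hard criteria and a fixed target error. They do not provide a polynomial-time algorithm, and they do not cover fuzzy memberships, the exponential dissimilarity or non-Gaussian clusters. The optimal decay of the error above the threshold also remains open.

## Appendix

We prove Lemma 6. First suppose that $n>d^2$. Use the center $\mu_a$ and the matrix $(\det\Sigma_a)^{1/d}\Sigma_a^{-1}$. The inequality $y\le e^{y-1}$ gives
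$$e(S_a)\le\sum_{i\in S_a}\frac d\beta\big(e^{\beta\ell_i/d}-1-\beta\ell_i/d\big).$$
The summands are independent and have bounded second moments, so the sum is at most $Kn$. This proves (a) for $n>d^2$. For $n\le d^2$, part (a) is a special case of (b).

**Preliminary estimates.** Let $m=|A|$. Let $\mu$ and $\Sigma$ be the mean and covariance of the mixture with proportions $t_a=|A\cap S_a|/m$. Put $v=\log\det\Sigma$ and $y_i=\Sigma^{-1/2}(x_i-\mu)$. Within $A\cap S_a$, let $y_i$ have mean $\mu_a'$, covariance $\Sigma_a'$ and second moment matrix $Q_a$. Then $\sum_at_aQ_a=I$, $Q_a\preceq KI$, and
$$\sum_at_a\big(\Psi(\Sigma_a')+|\mu_a'|^2\big)=J_A/m\le Kd^{1/4}.\tag{10}$$
With (7), this gives $\|Q_a-I\|^2\le Kd^{1/4}$ and $|v|+|\operatorname{tr}Q_a-d|\le K\sqrt d$.

Put $F_i=y_iy_i^T-Q_a$, $D_0=m^{-1}\sum_AF_i$ and $\zeta_i^0=v+|y_i|^2-d$. Gaussian tail bounds and Chebyshev's inequality give
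$$\max_i\big||y_i|^2-d\big|\le K\sqrt d\log d,\qquad\|D_0\|_{op}\le K\sqrt{d/n}\le Kd^{-3/8},$$
$$\sum_A(\zeta_i^0)^2\le Knd,\qquad\sum_A(\zeta_i^0-\ell_i)=J_A+o(n).$$

For symmetric $E$, we have $\mathbb E\langle F_i,E\rangle^2\le K\|E\|^2$. Apply (F3) to the operators $F_i\otimes F_i$, truncated at $\|F_i\|\le2d$. Simultaneously for all symmetric $E$,
$$\sum_A\langle F_i,E\rangle^2\le Kd^2\log d\ \|E\|^2.\tag{11}$$
By duality, $\|m^{-1}\sum_A\sigma_iF_i\|^2\le Kd^{1/4}\log d$ for all choices of signs $\sigma_i$.

Finally, $\|F_i\|^2=d^2+O(d^{3/2}\log d)$, while $\sum_{i\ne j}\langle F_i,F_j\rangle$ has mean zero and variance at most $Kn^2d^2$. Hence $m\|D_0\|^2=d^2+o(n)$.

**Trial norms.** Let $D$ be symmetric with $\|D\|_{op}\le K$ and $\|D\|^2\le d^{1/3}$. Use the center $\mu$ and the unit-determinant matrix
$$M=e^{(v+\operatorname{tr}D)/d}\,\Sigma^{-1/2}e^{-D}\Sigma^{-1/2}.$$
The point $x_i$ then costs at most $d^\beta e^{\beta\zeta_i/d}$, where
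$$\zeta_i=v+\operatorname{tr}D+y_i^Te^{-D}y_i-d.$$
With $E=e^{-D}-I$, we have
$$\zeta_i=\zeta_i^0+\langle F_i,E\rangle+\langle Q_a-I,E\rangle+\operatorname{tr}(E+D).$$
The last two terms are $O(d^{1/3})$, so (11) gives $\sum_A\zeta_i^2\le Knd$. Also $|\zeta_i|\le Kd$. Expanding the exponential yields, for all such $D$ and all $A'\subseteq A$,
$$e(A')\le\sum_{i\in A'}(\zeta_i-\ell_i)+Kn.\tag{12}$$

Let $f(u)=(1+u)e^{-u}-1$. Comparing derivatives shows that $f(u)\le-u^2/2+u^3/3$ for all real $u$. For $D=D_0$,
$$\sum_A(\zeta_i-\zeta_i^0)=m\operatorname{tr}f(D_0)\le-d^2/2+o(n).$$
With (12), this proves (b).

**A greedy splitting.** By (10), there is a subspace of codimension at most $Kd^{1/4}$ on which all the forms $\Sigma_a'$ are at least $I/2$. Let $\Pi$ be the orthogonal projection onto it. Pair the indices of $A$ within each true cluster, leaving at most $c$ unpaired. For the $r$th pair $(i,i')$, put
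$$W_r=\Pi(y_iy_i^T-y_{i'}y_{i'}^T)\Pi.$$
The tail bounds give $\|W_r\|^2\ge2d^2-Kd^{3/2}\log d$ for all $r$.

Starting from $H_0=0$, let $H_r=H_{r-1}\pm W_r$, with the sign chosen so that
$$\|H_r\|^2=\|H_{r-1}\|^2+\|W_r\|^2+2|\langle H_{r-1},W_r\rangle|.$$
Given the earlier pairs, the last inner product has variance at least $\|H_{r-1}\|^2$. By (F4), its modulus is at least $\|H_{r-1}\|/2$ with conditional probability at least $1/144$. By Azuma's inequality, this happens for at least $n/K$ pairs in the second half of the sequence, where $\|H_{r-1}\|\ge d\sqrt n/K$.

Give the two points of each pair opposite signs $\sigma_i$ accordingly, and give unpaired points the sign $+$. Let $A_\pm$ be the two classes, and put $H=m^{-1}\sum_A\sigma_iy_iy_i^T$. The consequence of (11) gives $\|H\|^2\le Kd^{1/4}\log d$. The unpaired points change $mH$ by a matrix of norm $O(d)$. Therefore
$$m\|H\|^2\ge d^2+d\sqrt n/K-o(n).$$

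Use $D_\pm=D_0\pm H$ on $A_\pm$. These matrices are admissible in (12), because
$$0\preceq I+D_\pm=\frac2m\sum_{A_\pm}y_iy_i^T\preceq2(I+D_0).$$
Since $|A_+|$ and $|A_-|$ differ by at most $c$,
$$\begin{aligned}\sum_A(\zeta_i-\zeta_i^0)&=\frac m2\big(\operatorname{tr}f(D_+)+\operatorname{tr}f(D_-)\big)+O(d)\\&\le-\frac m2\big(\|D_0\|^2+\|H\|^2\big)+\frac m3\operatorname{tr}\big(D_0^3+3D_0H^2\big)+O(d).\end{aligned}$$
The cubic term is $o(n)$, because $\|D_0\|_{op}\le Kd^{-3/8}$. With (12), this proves (c). □
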